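# Shrinkage estimators, Riesz potentials and the critical exponent in a theorem of Evans and Stark

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a shift model in $\mathbf R^d$, $d\ge3$, whose error $Z$ is square integrable, is not almost surely $0$, and satisfies $\mathbf E\|Z+\theta\|^{-p}\le\|\theta\|^{-p}$ for all $\theta\neq0$. Evans and Stark stated that shrinkage reduces quadratic risk when $p=d-2$, but their proof has a gap. We prove that $p=1$ suffices in every dimension $d\ge 3$, with an explicit amount of shrinkage, and that no exponent $0<p<1$ suffices. For $2\le p\le d-2$ we determine the range of dominating James–Stein constants, for every such error distribution, to within a factor $1+O(1/p)$. No symmetry is assumed.

*Key words and phrases.* Admissibility, James–Stein estimator, Riesz potential, shift model, superharmonic function.

---

Suppose that we observe $X=\theta+Z$ in $\mathbf R^d$, $d\ge3$, and estimate $\theta$ under quadratic loss. Put

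$$\delta_{a,b}(X)=\Big(1-\frac{a}{b+\|X\|^2}\Big)X,\qquad a>0,\ b\ge0,$$

and say that $\delta_{a,b}$ *dominates* $X$ if its risk is strictly smaller at every $\theta$. For standard normal $Z$, Stein (1956) found dominating estimators of this form with $b$ large, and James and Stein (1961) obtained the range $a<2(d-2)$ for $b=0$. Inadmissibility of $X$ is known for very general errors under conditions on higher moments [James and Stein (1961), Brown (1966)], by arguments that take $b$ large. More precise results have used more structure. For spherically symmetric $Z$ and $d\ge4$, Brandwein (1979) obtained the range $a\,\mathbf E\|Z\|^{-2}<2(d-2)/d$ for $b=0$. Xu (1997) gave explicit improvements for sign-invariant errors, and Fathi, Goldstein, Reinert and Saumard (2022) treated errors with a suitably controlled Stein kernel or zero-bias transform.

The closest earlier work is that of Evans and Stark (1996). They considered the case $p=d-2$ of the condition

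$$\mathbf E\big[\|Z+\theta\|^{-p}\big]\le\|\theta\|^{-p}\qquad\text{for all }\theta\ne0, \tag{1}$$

a case which characterizes the laws of stopped Brownian motion. Their theorem asserts that $\delta_{a,1}$ dominates $X$ for small $a$, and gives explicit ranges when $Z$ lies inside or outside a ball. Fathi et al. (2022) pointed out that the integration by parts formula behind the proof ignores the dependence of the stopping time on the path. We know of no published repair. In fact, part (iii) of that theorem is false for $d=3$ (Remark 3).

By Jensen's inequality, (1) becomes weaker as $p$ decreases. The theorem below lowers the exponent from $d-2$ to $1$ and shows that it can be lowered no further. Parts (i)–(iii) strengthen the corresponding assertions of Evans and Stark, apart from the false case. Part (iv) extends Brandwein's bound, with a less precise second-order term, to errors with no symmetry, and supplies a matching converse.

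Superharmonicity is a classical tool in this subject [Stein (1981), Brandwein and Strawderman (1991)]. Here it replaces integration by parts: we compare the change in loss pointwise with mixtures of Riesz kernels. The mixing is similar in spirit to the method of mixtures for self-normalized processes [de la Peña, Klass and Lai (2004)].

**THEOREM.** *Let $d\ge3$ and $0<p\le d-2$. In* (i)–(iv), *suppose that $Z$ satisfies* (1) *and $0<\mathbf E\|Z\|^2<\infty$.*

(i) *If $p\ge1$ and $b>0$, then $\delta_{a,b}$ dominates $X$ whenever*

$$a\le\frac1{110}\,\mathbf E\big[\|Z\|^2\wedge b\big].$$

(ii) *If $p\ge1$, $b>0$ and $\|Z\|\le A$ almost surely, then $\delta_{a,b}$ dominates $X$ whenever*

$$a<\frac{2p}{p+2}\Big(1+\frac A{\sqrt b}\Big)^{-4}\mathbf E\|Z\|^2 .$$

(iii) *If $p\ge2$, $b\ge0$ and $\|Z\|\ge A>0$ almost surely, then $\delta_{a,b}$ dominates $X$ whenever*

$$a<\frac{2p}{p+2}A^2 .$$

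(iv) *Let $p\ge2$ and $M=\sup_\theta\mathbf E\|Z+\theta\|^{-2}$. There is a universal constant $C$ such that, for every $b\ge0$, $\delta_{a,b}$ dominates $X$ whenever*

$$aM<\max\Big\{\frac12,\ 2-\frac Cp\Big\}.$$

*Conversely, if $\delta_{a,0}$ dominates $X$, then $aM\le2+1/(p-1)$.*

(v) *Let $p<1$, and let $\mathcal P$ be the class of laws of vectors $Z$ satisfying* (1) *with $Z\overset{d}{=}-Z$, $\|Z\|\ge1$ and $\mathbf E\|Z\|^2\le2$. If a Borel estimator $\delta$ has risk at most that of $X$ for every $\theta$ and every law in $\mathcal P$, then $\delta(x)=x$ for Lebesgue almost every $x$. Moreover, $\mathcal P$ contains a single law for which no $\delta_{a,b}$ dominates $X$.*

**PROOF.** Put $q=p/2$. We start from the identity

$$\int\|x-w\|^{-p}(1+\|w\|^2)^{q-d}\,dw=\text{const}\cdot(1+\|x\|^2)^{-q},$$

familiar from Lieb (1983). Under stereographic projection, it says that the integral over the $d$-sphere of the power $-p$ of the chordal distance from a point does not depend on the point. After scaling, the identity writes $(\beta+\|x\|^2)^{-q}$, for any $\beta>0$, as a positive mixture of translates of $\|x\|^{-p}$. So (1) also holds for these kernels.

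Fix $\theta$ and $b$ with $t^2=b+\|\theta\|^2>0$. (If $b=0$ and $\theta=0$, the reduction in risk is $a(2-a\mathbf E\|Z\|^{-2})$, which is positive in the ranges given in (iii) and (iv).) Define

$$s=\frac{\|Z\|^2}{t^2},\qquad y=\frac{\theta\cdot Z}{t^2},\qquad \ell_\lambda=1+2\lambda y+\lambda^2s=\frac{b+\|\theta+\lambda Z\|^2}{t^2},\qquad \ell=\ell_1 .$$

Then $y^2\le s$, and the preceding paragraph gives

$$\mathbf E[\ell_\lambda^{-q}]\le1,\qquad\lambda\in\mathbf R. \tag{2}$$

By Jensen's inequality, (2) also holds with any smaller positive exponent in place of $q$.

The variable $\ell_\lambda^{-q}-1+q(2\lambda y+\lambda^2s)$ is nonnegative by convexity. Taking expectations for small $\lambda$ of both signs shows that $\mathbf Ey=0$. Dividing by $\lambda^2$ and using Fatou's lemma as $\lambda\to0$ then gives

$$(p+2)\,\mathbf E[y^2]\le\mathbf E[s]. \tag{3}$$

Set

$$K=\mathbf E\Big[\frac{s+y}\ell\Big],\qquad V=\mathbf E\Big[\frac1\ell\Big],\qquad W=\mathbf E\Big[\frac s\ell\Big].$$

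These are finite if $b>0$ or $p\ge2$, because $s\le2+2\ell$. Expanding the square,

$$\mathbf E\|Z\|^2-\mathbf E\|\delta_{a,b}(X)-\theta\|^2\ \ge\ a\Big(2K-\frac{aV}{t^2}\Big), \tag{4}$$

with equality if $b=0$. Since $2(s+y)=s+\ell-1$ and $\ell\le4(s\vee1)$, we have

$$2K=W+1-V,\qquad \mathbf E[s\wedge1]\le4W. \tag{5}$$

Finally, put $u=\ell^{-1/2}$ and $c=(1+y)u$. Then $1-c^2=u^2(s-y^2)$, so $|c|\le1$ and

$$K=1-\mathbf E[uc],\qquad su^2=(u-1)^2+2u(1-c),\qquad 2u(1-c)\ge u^3(s-y^2). \tag{6}$$

When $p\ge1$ we have $\mathbf Eu\le1$, and when $p\ge2$ we have $V\le1$.

**(i)** Put $U=t/\sqrt b\ge1$, so that $u\le U$. We first use a kernel whose pole is slightly displaced. Let $\varepsilon=1/(5U)$, $\lambda=1/(1-\varepsilon)$ and $v=\varepsilon u\le1/5$. Then

$$(1-\varepsilon)^2\ell_\lambda=\ell\,\big[(1-v)^2+2v(1-c)\big].$$

The convexity of $x^{-1/2}$ and the bound $v/(1-v)^3<2/5$ give

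$$(1-\varepsilon)\ell_\lambda^{-1/2}\ge\frac{(1-\varepsilon)^2u}{1-v}-\frac25u(1-c).$$

Since $(\varepsilon-u)(1-v)+(1-\varepsilon)^2u=\varepsilon(u-1)^2$, it follows from (6) that

$$1-uc+(1-\varepsilon)(\ell_\lambda^{-1/2}-1)\ \ge\ \varepsilon(u-1)^2+\frac35u(1-c)\ \ge\ \varepsilon su^2 .$$

Taking expectations gives $K\ge\varepsilon W$. Also $V\le1+\mathbf E(u-1)^2\le1+W$, because $\mathbf Eu\le1$. Thus

$$W\le5UK,\qquad V\le1+5UK. \tag{7}$$

Next we compare different scales. Fix $0<x\le1$ and let

$$\Gamma=\tfrac12\big(\ell_{1/x}^{-1/2}+\ell_{-1/x}^{-1/2}\big),\qquad r=\frac s{x^2},\qquad w=\frac{s-y^2}{x^2}.$$

The sum of $\ell_{1/x}$ and $\ell_{-1/x}$ is $2(1+r)$, and their product is $D=(1-r)^2+4w$. Hence

$$\Gamma^2=\tfrac12\big[(1+r)D^{-1}+D^{-1/2}\big]\ge(1+r)^{1/2}D^{-3/4}.$$

On $\{r\le1\}$ we have $(1+r)^2D\le1+16w$, and therefore

$$\Gamma\ge(1+r)(1+16w)^{-3/8}\ge1+r-12w .$$

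As $\Gamma\ge0$ and $\mathbf E\Gamma\le1$, we obtain

$$\mathbf E[s;\,s\le x^2]\le12\,\mathbf E[s-y^2;\,s\le1]+x^2\,\mathbf P\{s>x^2\}.$$

By (6), $K\ge\mathbf E[u(1-c)]\ge\frac12\mathbf E[u^3(s-y^2)]$. Since $u\ge1/2$ on $\{s\le1\}$, the first term on the right is at most $192K$. The function

$$F(x)=\mathbf E[s\wedge x^2]=\int_0^x2\xi\,\mathbf P\{s>\xi^2\}\,d\xi$$

therefore satisfies $F(x)\le192K+xF'(x)$ for almost every $x\in(0,1]$. That is, $(F(x)-192K)/x$ is nondecreasing on $(0,1]$. By (5) and (7), $F(1)\le20UK$. Comparing $x=1/U$ with $x=1$ yields

$$t^{-2}\,\mathbf E[\|Z\|^2\wedge b]=F(1/U)\le212K.$$

In particular, $K>0$. For $a$ in the stated range, $a/t^2$ is at most $212K/110$ and also at most $1/(110U^2)$. By (7), $aV/t^2\le217K/110<2K$, and (4) gives domination.

**(ii)** Put $L=1+A/\sqrt b$. The numbers $t$ and $t\sqrt\ell$ are both at least $\sqrt b$ and differ by at most $A$, so $L^{-1}\le u\le L$.

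Suppose first that $1\le p\le2$, and let $\gamma=(p-1)/L$. Taylor's theorem gives

$$\frac2p(u^p-1)\ge2(u-1)+\gamma(u-1)^2,$$

so $2\mathbf E[1-u]\ge\gamma\mathbf E(u-1)^2$ by (2). Using (6), then $1-\gamma\ge2-p$, and then (3), we find

$$\begin{aligned}2K&\ge\gamma W+(1-\gamma)\,\mathbf E[2u(1-c)]\\ &\ge L^{-3}\,\mathbf E\big[(p-1)s+(2-p)(s-y^2)\big]\ \ge\ \frac{2p}{p+2}L^{-3}\,\mathbf E[s].\end{aligned}$$

Since $V\le L\,\mathbf Eu\le L$, the claim follows from (4).

Now suppose that $p>2$, and put $\kappa=(q-1)/(q+1)$, so that $1+\kappa=2p/(p+2)$. For $0\le\lambda\le1$,

$$\ell_\lambda=1-\lambda+\lambda\ell-\lambda(1-\lambda)s. \tag{8}$$

By convexity, together with $\ell\le L^2$ and $L\ge1$,

$$\ell_\lambda^{-q}\ge(1-\lambda+\lambda\ell)^{-q}+q\lambda(1-\lambda)s\,(1-\lambda+\lambda L^2)^{-q-2}.$$

Integrate against the probability density $(q-1)(1-\lambda)^{q-2}$, using the beta integral

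$$\int_0^1\frac{\lambda^{\alpha-1}(1-\lambda)^{\beta-1}}{(1-\lambda+\lambda x)^{\alpha+\beta}}\,d\lambda=B(\alpha,\beta)\,x^{-\alpha}$$

with $(\alpha,\beta)=(1,q-1)$ and $(2,q)$. By (2), we get $1\ge V+\kappa L^{-4}\mathbf E[s]$. Since $W\ge L^{-2}\mathbf E[s]$, (5) gives $2K\ge(1+\kappa)L^{-4}\mathbf E[s]$. As $V\le1$, the claim again follows from (4).

**(iii)** Put $h=A^2/t^2$, so that $s\ge h$, and define $\kappa$ as above. It suffices to prove

$$V\le\frac1{1+\kappa h}. \tag{9}$$

Indeed, (5) then gives $2K\ge(1+\kappa)hV$, and (4) applies.

For $p=2$, (9) is a case of (2). For $p>2$, let $\Pi(\lambda)=(1-\lambda)(1-h\lambda)$ and $\lambda_0=1\wedge h^{-1}$. On $[0,\lambda_0]$ we have $\Pi-\lambda\Pi'=1-h\lambda^2\ge0$, and $\ell_\lambda\le\Pi+\lambda\ell$ by (8). Integrating the derivative of $[\Pi/(\Pi+\lambda\ell)]^{q-1}$ shows that

$$\frac1\ell=(q-1)\int_0^{\lambda_0}\frac{\Pi^{q-2}(\Pi-\lambda\Pi')}{(\Pi+\lambda\ell)^q}\,d\lambda .$$

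Hence, by (2) and an integration by parts in $\lambda$,

$$V\le(q-1)\int_0^{\lambda_0}\Pi^{q-2}(\Pi-\lambda\Pi')\,d\lambda=q\int_0^{\lambda_0}\Pi^{q-1}\,d\lambda=:I.$$

Let $\bar\lambda$ be the mean of the density $q\Pi^{q-1}/I$ on $[0,\lambda_0]$. This density is $q(1-\lambda)^{q-1}$ times a nonincreasing function on $[0,1]$, so $\bar\lambda\le1/(q+1)$. Consequently

$$1=-\int_0^{\lambda_0}(\Pi^q)'\,d\lambda=I\,(1+h-2h\bar\lambda)\ge I\,(1+\kappa h),$$

which proves (9).

**(iv)** For the first assertion we have $M<\infty$. Put $h=1/(Mt^2)$, so that

$$\mathbf E[1/s]\le1/h,\qquad V\le1\wedge h^{-1},\qquad W\le2K .$$

By (4), we must show that $2K\ge\max\{1/2,\,2-C/p\}\,hV$.

The Cauchy–Schwarz inequality gives $2K\ge W\ge(\mathbf Eu)^2h\ge(\mathbf Eu)^2hV$. By (6), we also have $2K\ge2(1-\mathbf Eu)\ge2(1-\mathbf Eu)hV$. Using the first bound if $\mathbf Eu\ge3/4$ and the second otherwise, we get $2K\ge hV/2$.

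It remains to prove

$$K\ge(1-C/p)\,hV, \tag{10}$$

and for this we may assume $p\ge32$. Below, $C$ denotes a universal constant that may change from line to line.

We begin by controlling large values of $|y|$. Let

$$H=\{|y|>1/4\},\qquad \ell_*=\ell_1\wedge\ell_{-1}=1-2|y|+s,\qquad g=\mathbf 1_H\,\frac{|y|}{\ell_*}.$$

On $H$, for $0\le\lambda\le g/(1+g)$, we have $\lambda\ell_*\le(1-\lambda)|y|$, and so

$$\ell_\lambda\wedge\ell_{-\lambda}=1-\lambda^2-2\lambda(1-\lambda)|y|+\lambda^2\ell_*\le(1-\lambda)\big(1+\tfrac34\lambda\big)\le(1-\lambda)^{1/4}.$$

Put $n=q/8\ge2$ and

$$J=\int_0^1(\ell_\lambda^{-q}+\ell_{-\lambda}^{-q})\,n(1-\lambda)^{n-1}\,d\lambda .$$

On $H$ we thus have $J\ge(1+g)^n-1$, and also $s>1/16$. Everywhere we have $J\ge0$ and, by convexity,

$$J\ge2-\frac{32n}{(n+1)(n+2)}\,s\ge2-6s .$$

Hence $J-2\ge(1+g)^n-1-32(s\wedge1)$ both on and off $H$. Since $\mathbf EJ\le2$, (5) gives $\mathbf E[(1+g)^n-1]\le256K$. As $(1+g)^n-1\ge ng+n(n-1)g^2/2$, we conclude that

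$$\mathbf E[g]\le CK/p,\qquad\mathbf E[g^2]\le CK/p^2. \tag{11}$$

Suppose that $h>p$. The inequality $(1+y)/\ell\le5/(4\ell)+g$ gives $K\ge1-5/(4p)-CK/p$. Since $hV\le1$, this proves (10).

Suppose instead that $h\le p$. Let $w$ be the point of $[-1/4,1/4]$ nearest to $y$, and put

$$\eta=10/p,\qquad k=(1-\eta)h,\qquad T=1+k,\qquad\bar\ell=1+2w+s .$$

Both $\ell$ and $\bar\ell$ are at least $\ell_*$, and $|y-w|\le|y|\mathbf 1_H\le4y^2\mathbf 1_H$. Therefore

$$\frac{T+y}\ell-\frac{T+w}{\bar\ell}=\frac{y-w}\ell+\frac{2(T+w)(w-y)}{\ell\bar\ell}\le g+10Tg^2. \tag{12}$$

With $x=w+\eta s/2\ge-1/4$, the Cauchy–Schwarz inequality gives

$$\frac{T(T+w)}{\bar\ell}\le\frac{(k+1+w/2)^2}{\bar\ell}\le\frac{k^2}{(1-\eta)s}+\frac{(1+w/2)^2}{1+2x}. \tag{13}$$

The first term on the right has mean at most $k$. We claim that the second is at most $\psi(y+\eta s/2)$, where $\psi(\xi)=(9+e^{-10\xi})/10$.

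If $x\ge1/4$, that term is at most $27/32<9/10$. If $x<1/4$, then $y\le w\le x$, and the term is at most

$$\frac{(1+x/2)^2}{1+2x}=1-x+\frac{9x^2}{4(1+2x)}\le\psi(x)\le\psi(y+\eta s/2).$$

For the first inequality, note that $(\psi(x)-1+x)/x^2$ is decreasing. It is therefore at least $5$ on $[-1/4,0]$ and at least $12/5$ on $[0,1/4]$, while $9/(4(1+2x))$ is at most $9/2$ and $9/4$ on these intervals. This proves the claim.

Now $e^{-10(y+\eta s/2)}=e^{-q(\ell_\eta-1)}\le\ell_\eta^{-q}$, so $\mathbf E\psi(y+\eta s/2)\le1$ by (2). Thus (13) gives $\mathbf E[(T+w)/\bar\ell]\le1$. On the other hand, $\mathbf E[(T+y)/\ell]=1-K+kV$. From (11), (12) and $T\le2p$ we obtain $kV\le(1+C/p)K$, which proves (10).

For the converse, take $b=0$ and $\theta\ne0$. For $x>0$, let $\lambda=2x/(1+2x)$. On the event $\{-(1+y)/\ell\ge x\}$,

$$\ell_\lambda=(1-\lambda)^2+2\lambda(1-\lambda)(1+y)+\lambda^2\ell\le(1-\lambda)^2 .$$

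By (2) and Markov's inequality, this event has probability at most $(1+2x)^{-p}$. Hence

$$2K=2-2\,\mathbf E\Big[\frac{1+y}\ell\Big]\le2+2\int_0^\infty(1+2x)^{-p}\,dx=2+\frac1{p-1}.$$

Since (4) is now an equality, domination forces $a\,\mathbf E\|Z+\theta\|^{-2}\le2+1/(p-1)$ for all $\theta\ne0$. Fatou's lemma extends this to $\theta=0$.

**(v)** Let $S$ be uniform on the unit sphere, and put $\Delta(\theta)=\|\theta\|^{-p}-\mathbf E\|\theta+S\|^{-p}$. Superharmonicity of $\|x\|^{-1}$ and spherical symmetry give $\mathbf E\|\theta+S\|^{-1}\le1\wedge\|\theta\|^{-1}$. So $\Delta$ is continuous on $\mathbf R^d\setminus\{0\}$ by uniform integrability, is positive by the strict form of Jensen's inequality, and tends to infinity at $0$. By Taylor's theorem, $\|\theta\|^{p+2}\Delta(\theta)\to p(d-2-p)/(2d)>0$ at infinity. Thus, for some $c_0>0$,

$$\Delta(\theta)\ge c_0(1+\|\theta\|)^{-p-2}. \tag{14}$$

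This slack allows us to add distant mass. Let $N$ be uniform on the ball of radius $\rho\in(0,1]$ about $0$, so that $\mathbf E\|\theta+N\|^{-p}\le\mathbf E\|N\|^{-p}\wedge\|\theta\|^{-p}$. For $\|z\|\ge2$, put $m=\varepsilon\|z\|^{-p-2}$. Let $P_z$ be the mixture of the laws of $S$, $z+N$ and $-z+N$ with weights $1-m$, $m/2$ and $m/2$. For $P_z$, condition (1) reads

$$m\Big(\tfrac12\mathbf E\|\theta+z+N\|^{-p}+\tfrac12\mathbf E\|\theta-z+N\|^{-p}-\|\theta\|^{-p}\Big)\le(1-m)\Delta(\theta).$$

If $\|\theta\|\le2\|z\|$, the left side is at most $m\,\mathbf E\|N\|^{-p}$. Otherwise, by Taylor's theorem, it is at most a constant times $m\|z\|^2\|\theta\|^{-p-2}$. In view of (14), we can choose $\varepsilon>0$, depending only on $d$, $p$ and $\rho$, so that $P_z\in\mathcal P$ for all $\|z\|\ge2$. The law of $S$ also belongs to $\mathcal P$.

Suppose that $\delta(x)=x-f(x)$ is as in the statement. Its reduction in risk under the error $S$ is

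$$G(\theta)=\mathbf E\big[2S\cdot f(\theta+S)-\|f(\theta+S)\|^2\big]\ge0,$$

and $\mathbf E\|f(\theta+S)\|^2\le4$ by the triangle inequality. For $R\ge1$, let $\pi(x)=e^{-\|x\|/R}$. Then $\pi(x-S)\ge\pi(x)/3$, which shows that $\int\|f\|^2\pi<\infty$. Also $\|\mathbf E[S\pi(x-S)]\|\le2\pi(x)/R$, because $\mathbf ES=0$. As in the method of Blyth (1951), we integrate against $\pi$ and use Fubini's theorem:

$$\int G\pi\le\int\Big(\frac{4\|f\|}R-\frac{\|f\|^2}3\Big)\pi\le\int\Big(\frac{24}{R^2}-\frac{\|f\|^2}6\Big)\pi .$$

It follows that, over balls of radius comparable to $R$ centered within $O(R)$ of the origin, the averages of $G$ and $\|f\|^2$ are $O(R^{-2})$. Writing $\bar f(x)=\mathbf Ef(x+N)$, the corresponding averages of $\|\bar f\|$ are $O(R^{-1})$.

Fix $x$, and apply the hypothesis to $P_z$ at $\theta=x+z$. Since $2N\cdot f-\|f\|^2\le1$, we get

$$z\cdot\bar f(x)\le1+\|z\|\,\|\bar f(x+2z)\|+\varepsilon^{-1}\|z\|^{p+2}G(x+z).$$

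Average over $z$ in the ball of radius $R\ge2$ centered at $2Re$, where $e$ is a unit vector. This gives $2R\,e\cdot\bar f(x)\le O(R^p)$. Since $p<1$ and $e$ is arbitrary, $\bar f(x)=0$. This holds for every $x$ and every $\rho\in(0,1]$, so $f=0$ almost everywhere by Lebesgue's differentiation theorem.

For the last assertion, take $\rho=1$, fix a unit vector $e$, and let $R_j=4^{j/(1-p)}$. Give $Z$ the law $\sum_{j\ge1}2^{-j}P_{R_je}$, which lies in $\mathcal P$. Let $f(x)=ax/(b+\|x\|^2)$ and $\theta_j=(R_j+2)e$. By symmetry, the reduction in risk at $\theta_j$ is at most

$$\mathbf E\big[Z\cdot(f(\theta_j+Z)-f(\theta_j-Z))\big].$$

The event that $Z$ is within distance $1$ of $\pm R_je$ has probability $2^{-j}\varepsilon R_j^{-p-2}$. Given this event, the integrand has mean $-R_j\,e\cdot\bar f(2e)+O(1)$, and $e\cdot\bar f(2e)>0$. Off this event, both points $\theta_j\pm Z$ lie in $\{\|x\|\ge R_j/2\}$, where $f$ has Lipschitz constant $O(R_j^{-2})$. Hence the reduction in risk is at most

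$$R_j^{-2}\big(O(1)-2^j\varepsilon\,e\cdot\bar f(2e)\big),$$

which is negative for large $j$. □

**REMARK 1.** By (3), a square integrable $Z$ satisfying (1) has mean $0$ and a covariance matrix $\Sigma$ with $\operatorname{tr}\Sigma\ge(p+2)\lambda_{\max}(\Sigma)$. The exponent $d-2$ therefore forces $\Sigma$ to be a multiple of the identity.

For $d\ge4$, smaller exponents admit many more laws. Let $B$ be a standard Brownian motion, $\tau$ a stopping time, and $Z=\int_0^\tau\sigma_v\,dB_v$, where $\sigma$ is a predictable matrix process with $\mathbf E\int_0^\tau\operatorname{tr}(\sigma_v\sigma_v')\,dv<\infty$ and

$$\operatorname{tr}(\sigma_v\sigma_v')\ge(p+2)\,\lambda_{\max}(\sigma_v\sigma_v'). \tag{15}$$

By Itô's formula, $(\beta+\|\theta+\int_0^{\cdot}\sigma\,dB\|^2)^{-q}$, stopped at $\tau$, is a supermartingale for each $\beta>0$. Letting $\beta\downarrow0$ gives (1). Thus parts (i) and (ii) allow arbitrary stopping and path-dependent volatility, provided that no direction ever carries more than a third of the instantaneous variance.

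**REMARK 2.** The constant $2p/(p+2)$ is sharp. For bounded $Z$ with mean $0$, letting $\theta\to\infty$ along a leading eigenvector of $\Sigma$ gives the familiar necessary condition $a\le2(\operatorname{tr}\Sigma-2\lambda_{\max}(\Sigma))$. Take $\sigma\neq0$ constant with equality in (15), and stop when the norm of the integral reaches $A$. The necessary condition becomes $a\le2pA^2/(p+2)$. So the bound in (iii) cannot be increased for any $p\ge 2$ and $b\ge 0$, and the bound in (ii) is sharp as $b\to\infty$. When $p=d-2\ge2$, this law is uniform on a sphere and $M=A^{-2}$, so the order $1/p$ in the sufficient condition of (iv) cannot be improved. We have not optimized the constants $110$ and $C$.

For $p=d-2$ and $b=1$, the range in (ii) is always strictly larger than the one stated by Evans and Stark. In place of $(1+A)^{-4}$ they have

$$\Big(1-\frac{2A}x\Big)^6=\frac d{(d-2)x^2(1+x^2)^2},$$

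where this equation defines $x>2A$. If $x\le2$, the left side is at most $(1-A)^6<(1+A)^{-4}$. If $x>2$, then $x>1+A$ and the right side is less than $x^{-4}$.

**REMARK 3.** The restriction $p\ge2$ in (iii) is needed. Let $d=3$, $b=1$ and $\|\theta\|=r$, and let $Z$ be uniform on the sphere of radius $r$. Then $Y=\|X\|^2=2Z\cdot X$ is uniform on $[0,4r^2]$, and the reduction in risk is

$$a\,\mathbf E\Big[\frac Y{1+Y}\Big]-a^2\,\mathbf E\Big[\frac Y{(1+Y)^2}\Big]<a\Big(1-a\,\frac{\log(1+4r^2)-1}{4r^2}\Big).$$

This is negative for $r=50$ and $a=1250$. Part (iii) of the theorem of Evans and Stark, with $A=49$, would assert domination for these values.

For $d\ge4$ and $1\le p<2$, (14) still holds, by the same argument with $\|x\|^{-2}$ in place of $\|x\|^{-1}$. In the construction of $P_z$, give $N$ a density proportional to $\|x\|^{2-d}$ on the unit ball. Then $\mathbf E\|N\|^{-p}<\infty$, so for small $\varepsilon$ we obtain a bounded $Z$ satisfying (1) and $\|Z\|\ge1$. But $\mathbf E\|N\|^{-2}=\infty$. By Fatou's lemma, for each $a>0$ the risk of $\delta_{a,b}$ at $\theta=z$ tends to infinity as $b\downarrow0$.
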